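\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\clA}{\overline{\mathscr{A}}^{\,H}}
\newcommand{\clG}{\overline{\{A_0,A_1\}}^{\,H}}
\newcommand{\ua}{\underline{a}}
\newcommand{\uy}{\underline{y}}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\hcon}{\stackrel{H}{\longrightarrow}}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}

\begin{document}

\title{\bf Minimization of the Principal Eigenvalue:\\ A Short Proof of the Lou--Yong Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
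\maketitle

\noindent{\bf Abstract:} The principal Dirichlet eigenvalue of a mixture of two anisotropic conductors is minimized under a volume constraint. For the relaxation of this problem by $H$-convergence, a maximum principle was established by Lou and Yong. Their theorem is proved here in full, directly from the definition of $H$-convergence. The variation is made on unrelaxed controls, by inserting a sawtooth function in the Rayleigh quotient, so that no $H$-limit has to be constructed or computed. Neither a homogenization theorem nor a regularity estimate is needed.

\medskip
\noindent{\bf Keywords:} principal eigenvalue, two-phase conductor, $H$-convergence, maximum principle.

\medskip
\noindent{\bf AMS Mathematics Subject Classification.} 35B27, 35P05, 49J45, 49K20.

\section{Introduction}

Let a heat conducting body fill a bounded domain $\Omega\subset\R^n$ whose boundary is kept at temperature zero. Given $0<\mu_0\les\mu_1<\infty$, its conductivity is taken from the set $\sM$ of measurable, symmetric matrix valued functions $a(\cdot)$ on $\Omega$ with $\mu_0I\les a(x)\les\mu_1I$. For a bounded symmetric matrix field $a$, write
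$$Q_a(\xi)=\int_\Omega\ip{a(x)\xi(x),\xi(x)}\,dx,\qquad\xi\in L^2(\Omega;\R^n).$$
The slowest exponential rate at which the body cools is the {\it principal eigenvalue}
\begin{equation}\label{rayleigh}
\lambda_a=\min\big\{Q_a(\nabla v)\bigm|v\in W^{1,2}_0(\Omega),\ \|v\|_2=1\big\}>0.
\end{equation}
A minimizer $y$ is a {\it normalized principal eigenfunction}; it solves $-\nabla\cdot(a\nabla y)=\lambda_ay$.

Suppose the body is made of two materials, given by distinct constant matrices $A_0,A_1\in\sM$. For $0\les\alpha\les\beta\les1$, the admissible controls form the set
$$\sA=\sA[\alpha,\beta]=\big\{A_0+\chi_E(A_1-A_0)\bigm|E\subseteq\Omega\text{ measurable},\ \alpha|\Omega|\les|E|\les\beta|\Omega|\big\}.$$
Designing the body that keeps its heat longest is the following problem.

\medskip
\noindent{\bf Problem ($\underline\Lambda[\alpha,\beta]$).} Minimize $\lambda_a$ over $a\in\sA$.
\medskip

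A minimizer need not exist. Lou and Yong \cite{LY} therefore pass to the $H$-closure of $\sA$, where one does. Their main result, Theorem 4.5 of \cite{LY}, says that an optimal relaxed control $\ua$, with eigenfunction $\uy$, maximizes the complementary energy $b\mapsto Q_{b^{-1}}(\ua\nabla\uy)$ of its own flux. Their proof, which builds on \cite{LY09}, laminates $\ua$ with a small proportion of a competitor, using a piecewise constant normal. Most of the work goes into showing that this laminate belongs to the $H$-closure again. That takes six lemmas, which rely on the compactness and locality of $H$-convergence, a lamination formula for variable coefficients, and a Meyers type estimate.

Conditions of this kind can also be reached by the method of Murat and Tartar \cite{MT}, extended to anisotropic materials in \cite{T}, which reduces the relaxed problem to one for harmonic means. See Cox--Lipton \cite{CL} and Casado-D\'iaz \cite{C} for eigenvalues of mixtures of isotropic materials, and Grbac--Ivec--Vrdoljak \cite{GIV} for a recent treatment of energy maximization in terms of fluxes. This route is short once the reduction is granted, but the reduction rests on the local description of the $H$-closure and on the lamination formula. For unrelaxed optimal coefficients, a maximum principle is derived by topological derivatives in Wachsmuth \cite{W}.

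We keep the layered variation of \cite{LY}, but reverse the order of the limits. The layers are inserted in a {\it fixed} member of a sequence in $\sA$ that approximates $\ua$. The result is an ordinary two-valued coefficient, so only its volume has to be checked, and one test function estimates its eigenvalue. This gives an inequality for the weak limit of the fluxes, and that inequality itself forces the limit to be $\ua\nabla\uy$. These two observations are our contribution, and they remove the need for all the tools just listed.

The two lemmas that remain are classical in substance, and both are proved in full. The first is the sawtooth construction behind the convexification of scalar variational problems (see \cite[Chapter X]{ET}, and \cite{KS} for its role in optimal design). The second is the harmonic mean bound (see \cite{A}), which is also used in \cite{LY} to pass from $\sA$ to its closure.

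Section 2 states the theorem, Section 3 proves it, and Section 4 comments on the hypotheses.

\section{Relaxation and the Maximum Principle}

\subsection{$H$-Convergence}

We work with the same notion as Definition 4.1 of \cite{LY}, which is due to Spagnolo \cite{S}.

\begin{definition}\label{defH}
For $a_k,a\in\sM$, we write $a_k\hcon a$ if, for every $f\in W^{-1,2}(\Omega)$, the solutions $z_k,z\in W^{1,2}_0(\Omega)$ of
\begin{equation}\label{state}
-\nabla\cdot(a_k\nabla z_k)=f=-\nabla\cdot(a\nabla z)
\end{equation}
satisfy $z_k\to z$ weakly in $W^{1,2}_0(\Omega)$.
\end{definition}

Every $z\in W^{1,2}_0(\Omega)$ occurs in \eqref{state} for some $f$. Testing \eqref{state} with $z_k$ gives
\begin{equation}\label{energy}
Q_{a_k}(\nabla z_k)=\int_\Omega\ip{a\nabla z,\nabla z_k}\,dx\to Q_a(\nabla z).
\end{equation}
The {\it $H$-closure} $\clA$ consists of the $H$-limits of sequences in $\sA$; it contains $\sA$. The set of constant matrices in $\overline{\sA[0,1]}^{\,H}$ is denoted by $\clG$.

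\subsection{The relaxed problem}

\noindent{\bf Problem ($\underline\Lambda^H[\alpha,\beta]$).} Minimize $\lambda_a$ over $a\in\clA$.

\begin{theorem}[Lou--Yong]\label{main}
Suppose that $\ua$ solves Problem {\rm($\underline\Lambda^H[\alpha,\beta]$)}. Put $\ul=\lambda_{\ua}$, and let $\uy$ be a normalized principal eigenfunction of $\ua$.

{\rm(i)} One has
$$\ul=\int_\Omega|\ua^{\frac12}\nabla\uy|^2dx
=\sup_{b\in\clA}\int_\Omega|b^{-\frac12}\ua\nabla\uy|^2dx
=\sup_{b\in\sA}\int_\Omega|b^{-\frac12}\ua\nabla\uy|^2dx.$$

{\rm(ii)} For all $b\in\clA$, or equivalently for all $b\in\sA$,
\begin{equation}\label{integral}
\int_\Omega\ip{[\ua-\ua\,b^{-1}\ua]\nabla\uy,\nabla\uy}\,dx\ges0.
\end{equation}

{\rm(iii)} If $\alpha=0$ and $\beta=1$, then for all $B\in\clG$, or equivalently for $B=A_0,A_1$,
\begin{equation}\label{pointwise}
\ip{\ua\nabla\uy,\nabla\uy}\ges\ip{B^{-1}\ua\nabla\uy,\ua\nabla\uy}\qquad\text{a.e. in }\Omega.
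\end{equation}
\end{theorem}

\section{Proof of the Maximum Principle}

The first lemma involves unrelaxed controls only.

\begin{lemma}\label{mix}
Suppose $\lambda\les\lambda_c$ for all $c\in\sA$. Let $a,b\in\sA$, $\theta\in(0,1)$ and $v\in W^{1,2}_0(\Omega)$. If $\nabla v=(1-\theta)\xi+\theta\eta$ with $\xi,\eta\in L^2(\Omega;\R^n)$, then
\begin{equation}\label{mixineq}
\lambda\|v\|_2^2\les(1-\theta)Q_a(\xi)+\theta Q_b(\eta).
\end{equation}
\end{lemma}

\begin{proof}
With $\varphi=\eta-\xi$, we have $\xi=\nabla v-\theta\varphi$ and $\eta=\nabla v+(1-\theta)\varphi$. For fixed $v$, the right side of \eqref{mixineq} is thus a continuous function of $\varphi\in L^2(\Omega;\R^n)$. By density, we may assume that $\varphi=\sum_{i=1}^N\psi_ie_i$, where the $e_i$ are unit vectors and the $\psi_i\in C_0^\infty(\Omega)$ have disjoint supports. Let $e(x)=e_i$ on the support of $\psi_i$, and $e(x)=e_1$ on the rest of $\Omega$.

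Let $\chi$ be the characteristic function of $[0,\theta)+\mathbb Z$, and let $g(t)=\int_0^t(\chi(s)-\theta)\,ds$, a bounded sawtooth. Define
$$\chi_j(x)=\chi\big(j\ip{e(x),x}\big),\qquad
v_j(x)=v(x)+\frac1j\sum_{i=1}^N\psi_i(x)\,g\big(j\ip{e_i,x}\big).$$
By the Riemann--Lebesgue lemma, $\chi_j\to\theta$ weakly$^*$ in $L^\infty(\Omega)$. Also, $v_j\in W^{1,2}_0(\Omega)$ and, with errors measured in $L^\infty$,
\begin{equation}\label{grad}
v_j=v+O(1/j),\qquad
\nabla v_j=\nabla v+(\chi_j-\theta)\varphi+O(1/j)=(1-\chi_j)\xi+\chi_j\eta+O(1/j).
\end{equation}

The coefficient $(1-\chi_j)a+\chi_jb$ takes only the values $A_0$ and $A_1$. The measure of the set where it equals $A_1$ tends to
$$(1-\theta)\,|\{a=A_1\}|+\theta\,|\{b=A_1\}|\in\big[\alpha|\Omega|,\beta|\Omega|\big].$$
So by switching its value on a set $E_j$ with $|E_j|\to0$, we obtain some $c_j\in\sA$. By \eqref{grad}, $|\nabla v_j|\les|\xi|+|\eta|+C$ with $C$ independent of $j$, whence $\int_{E_j}|\nabla v_j|^2dx\to0$. Now \eqref{rayleigh} and \eqref{grad} give
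$$\lambda\|v_j\|_2^2\les Q_{c_j}(\nabla v_j)
=\int_\Omega\big[(1-\chi_j)\ip{a\xi,\xi}+\chi_j\ip{b\eta,\eta}\big]dx+o(1),$$
and \eqref{mixineq} follows as $j\to\infty$.
\end{proof}

The second lemma says that relaxation does not raise the largest complementary energy.

\begin{lemma}\label{harm}
If $b\in\clA$ and $p\in L^2(\Omega;\R^n)$, then $Q_{b^{-1}}(p)\les\sup_{c\in\sA}Q_{c^{-1}}(p)$.
\end{lemma}

\begin{proof}
Take $b_k\in\sA$ with $b_k\hcon b$. Along a subsequence, $b_k^{-1}\to h^{-1}$ weakly$^*$ in $L^\infty$ for some $h\in\sM$. Given $z\in W^{1,2}_0(\Omega)$, let $z_k$ be as in \eqref{state}, with $b_k,b$ in place of $a_k,a$. By \eqref{energy},
\begin{align*}
0\les Q_{b_k^{-1}}(b_k\nabla z_k-h\nabla z)
&=Q_{b_k}(\nabla z_k)-2\int_\Omega\ip{\nabla z_k,h\nabla z}\,dx+Q_{b_k^{-1}}(h\nabla z)\\
&\to Q_b(\nabla z)-2Q_h(\nabla z)+Q_h(\nabla z)=Q_{b-h}(\nabla z).
\end{align*}
For $\psi\in C_0^\infty(\Omega)$ and $e\in\R^n$, apply this to $z=\psi\cos(j\ip{e,x})$ and $z=\psi\sin(j\ip{e,x})$, and add:
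$$Q_{b-h}(\nabla\psi)+j^2Q_{b-h}(\psi e)\ges0.$$
Letting $j\to\infty$, we get $\int_\Omega\psi^2\ip{(b-h)e,e}\,dx\ges0$ for all $\psi$ and $e$. Hence $b\ges h$ a.e., so $b^{-1}\les h^{-1}$ a.e., and $Q_{b^{-1}}(p)\les Q_{h^{-1}}(p)=\lim_kQ_{b_k^{-1}}(p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Take $a_k\in\sA$ with $a_k\hcon\ua$, and let $y_k\in W^{1,2}_0(\Omega)$ solve
$$-\nabla\cdot(a_k\nabla y_k)=\ul\,\uy.$$
Then $y_k\to\uy$ weakly in $W^{1,2}_0(\Omega)$, so $\liminf_k\|y_k\|_2\ges1$. Along a subsequence, the fluxes $a_k\nabla y_k$ converge weakly in $L^2(\Omega;\R^n)$ to some $q$. Testing the equation with $y_k$ and with $\uy$, we find
\begin{equation}\label{tests}
Q_{a_k}(\nabla y_k)\to\ul,\qquad\int_\Omega\ip{q,\nabla\uy}\,dx=\ul.
\end{equation}

Fix $b\in\sA$ and $\theta\in(0,1)$. Since $\ua$ is optimal, Lemma \ref{mix} applies with $\lambda=\ul$. Choose
$$a=a_k,\qquad v=y_k,\qquad\eta=b^{-1}q,\qquad\xi=\frac{\nabla y_k-\theta\eta}{1-\theta},$$
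and multiply \eqref{mixineq} by $1-\theta$:
\begin{align*}
(1-\theta)\ul\,\|y_k\|_2^2&\les Q_{a_k}(\nabla y_k-\theta\eta)+\theta(1-\theta)Q_b(\eta)\\
&\les Q_{a_k}(\nabla y_k)-2\theta\int_\Omega\ip{a_k\nabla y_k,\eta}\,dx+\theta^2\mu_1\|\eta\|_2^2+\theta Q_b(\eta).
\end{align*}
Both $\int_\Omega\ip{q,\eta}\,dx$ and $Q_b(\eta)$ equal $Q_{b^{-1}}(q)$. So letting $k\to\infty$ yields
$$(1-\theta)\ul\les\ul-\theta Q_{b^{-1}}(q)+\theta^2\mu_1\|\eta\|_2^2.$$
Cancel $\ul$, divide by $\theta$, and let $\theta\to0$. We obtain
\begin{equation}\label{key}
Q_{b^{-1}}(q)\les\ul
\end{equation}
for all $b\in\sA$, and hence, by Lemma \ref{harm}, for all $b\in\clA$. In particular \eqref{key} holds for $b=\ua$. Together with \eqref{tests} and $Q_{\ua}(\nabla\uy)=\ul$, this gives
$$Q_{\ua^{-1}}(q-\ua\nabla\uy)=Q_{\ua^{-1}}(q)-2\ul+\ul\les0.$$
Thus $q=\ua\nabla\uy$. Consequently,
$$\ul=Q_{\ua}(\nabla\uy)=Q_{\ua^{-1}}(q)\les\sup_{b\in\clA}Q_{b^{-1}}(q)=\sup_{b\in\sA}Q_{b^{-1}}(q)\les\ul,$$
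which is (i).

\smallskip
(ii) The left side of \eqref{integral} is $\ul-Q_{b^{-1}}(q)$, so \eqref{integral} is \eqref{key}. Its two forms are equivalent by Lemma \ref{harm}.

\smallskip
(iii) For $\zeta\in\R^n$, put $m(\zeta)=\max_{i=0,1}\ip{A_i^{-1}\zeta,\zeta}$. When $\alpha=0$ and $\beta=1$, the material can be chosen freely at each point, so
$$\sup_{c\in\sA}Q_{c^{-1}}(p)=\int_\Omega m(p)\,dx,\qquad p\in L^2(\Omega;\R^n).$$
Lemma \ref{harm} with $b=\ua$ and $p=\chi_Eq$, for arbitrary measurable $E\subseteq\Omega$, shows that $\ip{\ua^{-1}q,q}\les m(q)$ a.e. By (i), both sides have integral $\ul$. Therefore
\begin{equation}\label{equality}
\ip{\ua\nabla\uy,\nabla\uy}=m(\ua\nabla\uy)\qquad\text{a.e. in }\Omega,
\end{equation}
which gives \eqref{pointwise} for $B=A_0,A_1$. For $B\in\clG$, Lemma \ref{harm} with $b\equiv B$ and $p\equiv\zeta$ gives $\ip{B^{-1}\zeta,\zeta}\les m(\zeta)$ for every $\zeta\in\R^n$. So \eqref{pointwise} for $A_0,A_1$ implies \eqref{pointwise} for all such $B$, outside a single null set. The converse holds because $A_0,A_1\in\clG$.
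\end{proof}

\section{Concluding Remarks}

The standing assumptions of \cite{LY} include a Lipschitz boundary, which the Meyers type estimate requires, and a condition on $\alpha,\beta,A_0,A_1$ that excludes trivial cases. Neither was used above. Theorem \ref{main} therefore holds on every bounded domain and for all $0\les\alpha\les\beta\les1$. Moreover, \eqref{equality} shows that at almost every point, one of the two pure materials gives equality in \eqref{pointwise}.

The only facts about $H$-convergence that entered the proof are Definition \ref{defH} and its immediate consequence \eqref{energy}. Even the convergence of the fluxes to $\ua\nabla\uy$ was deduced from \eqref{key}. The compactness theorem is still what guarantees that Problem ($\underline\Lambda^H[\alpha,\beta]$) has a solution \cite[Theorem 4.4]{LY}, but that is a separate statement, and the maximum principle does not depend on it.

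\end{document}
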